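# A Short Proof of Posterior Convergence for Source Localisation Using Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Selvaratnam, Shames, Manton and Ristic on localising a source from binary measurements. The theorem states that a discretised Bayesian posterior vanishes almost surely at any candidate whose cumulative Kullback-Leibler divergence exceeds that of a rival by a margin of order $n^p$, for some $p>\frac12$. A short, self-contained proof is given. The posterior is bounded by a power of the likelihood ratio, with exponent proportional to $1/\sqrt n$, and its expectations are then summed. No law of large numbers, martingale theorem or tail inequality is used. The consistency and periodic convergence theorems are also recovered, and the argument is extended to inexact sensor models and to locations chosen by feedback.

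## I. Introduction

Source localisation with binary sensors is the task of inferring where a signal originates from a record of detections and non-detections. A practical Bayesian method keeps a posterior over finitely many candidate locations. The source is seldom one of them, so the model is generally misspecified, and one must ask which candidates the data eventually rule out.

Selvaratnam, Shames, Manton and Ristic answer this in [1, Theorem III.3], the result from which their other convergence theorems are derived. A candidate is ruled out almost surely if its expected log-likelihood falls behind that of another by a margin of order $n^p$, with $p>\frac12$. Their proof first establishes a strong law with a rate. It centres the log-likelihood ratios, applies Kolmogorov's theorem on random series and Kronecker's lemma [2, Sections 12.2 and 12.7], and converts the outcome into a statement about infinite products.

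We estimate the posterior directly. Because it is a probability, a bound by the likelihood ratio implies a bound by every fractional power of that ratio. For a power of order $1/\sqrt n$, random fluctuations contribute only a factor $e$ to the expectation. The expected posterior is then summable over time, which proves the theorem.

Related work divides into arguments based on the logarithm of the likelihood ratio and arguments based on its powers.

The logarithmic approach to misspecified posteriors goes back to Berk [3], and is the one taken in [1]. The shortest alternative of this kind that we know combines Hoeffding's inequality [4] with the Borel-Cantelli lemma. The required tail bound appears as [1, Lemma A.4]. Remark III.1 compares our proof with both routes.

Fractional powers were used by Kakutani [5] and Chernoff [6], and by Hellman and Raviv [7] to bound the Bayes error. They are applied to posterior consistency in [8], and to misspecified models in [9]–[11]. The closest argument to ours is that of Ramamoorthi, Sriram and Martin [10]. Their Lemma 1 uses the inequality $\min\{1,x\}\le x^t$, and their Theorem 1 obtains almost sure decay for identically distributed data from a fixed power. Ziavras et al. [12] also use fixed powers, to analyse target search with correctly modelled binary sensors. The inequalities we use are therefore classical, and so is the exponential-moment idea behind them. Our contribution is to apply them to the posterior with a shrinking exponent, which reaches the whole range $p>\frac12$ in one estimate. Section V shows that the same estimate with a fixed exponent cannot do so.

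Section II describes the measurement model. Section III proves the main theorem and its two companions. Section IV treats inexact models and feedback, Section V gives an example, and Section VI concludes.

## II. Problem formulation

The model is that of [1]. Write $\mathbb N_M:=\{1,\dots,M\}$. A source lies at a point $\mathbf s$ of a compact set $S\subset\mathbb R^q$. Readings $d_1,d_2,\ldots\in\{0,1\}$ are taken at given locations $\boldsymbol\xi_1,\boldsymbol\xi_2,\ldots\in\mathbb R^q$. All probabilities and expectations are conditional on $\mathbf s$.

The probability of detection is a continuous function $\ell:\mathbb R^q\times\mathbb R^q\to(0,1)$. The readings are independent, and $d_k$ has distribution $g(\cdot\mid\mathbf s;\boldsymbol\xi_k)$, where

$$
g(d\mid\mathbf x;\boldsymbol\xi):=\ell(\mathbf x,\boldsymbol\xi)^d\,[1-\ell(\mathbf x,\boldsymbol\xi)]^{1-d}. \tag{1}
$$

## III. Estimation of source location

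Choose distinct *centres* $\mathbf c_1,\dots,\mathbf c_M\in S$ and a strictly positive prior $\hat p_0$ on $\mathbb N_M$. The source need not be a centre. After $n$ applications of Bayes' rule, the posterior is

$$
\hat p_n(i)=\frac{\hat p_0(i)\prod_{k=1}^n g(d_k\mid\mathbf c_i;\boldsymbol\xi_k)}{\sum_{m=1}^M\hat p_0(m)\prod_{k=1}^n g(d_k\mid\mathbf c_m;\boldsymbol\xi_k)}. \tag{2}
$$

### A. Definitions of basic quantities

For a pair of indices $(i,j)$, which we suppress in the notation, define

$$
Z_k:=\frac{g(d_k\mid\mathbf c_i;\boldsymbol\xi_k)}{g(d_k\mid\mathbf c_j;\boldsymbol\xi_k)},\qquad L_n:=\prod_{k=1}^nZ_k,\qquad \mu_k:=\mathbb E[\ln Z_k],\qquad \gamma_n:=\sum_{k=1}^n\mu_k .
$$

The Kullback-Leibler (KL) divergence incurred over $n$ readings by placing the source at $\mathbf x$ is

$$
\mathcal K_n(\mathbf x):=\sum_{k=1}^n\mathbb E\left[\ln\frac{g(d_k\mid\mathbf s;\boldsymbol\xi_k)}{g(d_k\mid\mathbf x;\boldsymbol\xi_k)}\right].
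$$

Thus $\gamma_n=\mathcal K_n(\mathbf c_j)-\mathcal K_n(\mathbf c_i)$.

### B. General posterior convergence results

The first result is [1, Theorem III.3], with the same hypotheses and conclusion.

**Theorem III.1 (Posterior Decay).** *Suppose the locations $(\boldsymbol\xi_k)_{k\in\mathbb N}$ are bounded, and that for some pair $(i,j)$ and some $p>\frac12$,*

$$
\limsup_{n\to\infty}\frac{\gamma_n}{n^p}<0. \tag{3}
$$

*Then $\hat p_n(i)\to0$ almost surely.*

*Proof.* Keeping only the term $m=j$ in the denominator of (2) gives $\hat p_0(j)\,\hat p_n(i)\le L_n$. The left side is also at most $1$, so

$$
\hat p_0(j)\,\hat p_n(i)\le\min\{1,L_n\}\le L_n^{\,t}\qquad\text{for all }t\in[0,1]. \tag{4}
$$

Since $\ln g$ is continuous in $\boldsymbol\xi$ and the locations are bounded, there is a constant $b\ge1$ with $|\ln Z_k|\le b$ for all $k$. Fix $n$ and take $t=1/(b\sqrt n)$. The exponential series gives $e^x\le1+x+x^2$ for $|x|\le1$. With $x=t\ln Z_k$ we have $x^2\le 1/n$, and hence

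$$
\mathbb E[Z_k^{\,t}]\le1+t\mu_k+\frac1n\le\exp\left(t\mu_k+\frac1n\right). \tag{5}
$$

By (4) and independence,

$$
\hat p_0(j)\,\mathbb E[\hat p_n(i)]\le\prod_{k=1}^n\mathbb E[Z_k^{\,t}]\le\exp\left(1+\frac{\gamma_n}{b\sqrt n}\right). \tag{6}
$$

By (3), the right side is eventually at most $\exp(1-cn^{p-1/2})$ for some $c>0$, so it is summable in $n$. The non-negative series $\sum_n\hat p_n(i)$ therefore has finite expectation. It is thus almost surely finite, and its terms tend to zero. ∎

*Remark III.1.* The only limit theorem used is monotone convergence, to exchange the last sum with the expectation. The proof in [1] needs Kolmogorov's series theorem, which rests on a maximal inequality or on martingale convergence, and then Kronecker's lemma.

The route through Hoeffding's inequality shares our use of an exponential moment, but has more stages. Written out, it centres the summands, proves Hoeffding's lemma, applies Markov's inequality to an event $\{L_n\ge\epsilon\}$, optimises the exponent, and invokes Borel-Cantelli. Inequality (4) removes the tail event, because the quantity being summed is the posterior itself. Nothing is centred or optimised, and the exponent depends on neither $p$ nor $\gamma_n$.

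*Remark III.2.* The finite-time bound (6) does not require (3). It shows that $\hat p_n(i)\to0$ in mean whenever $\gamma_n/\sqrt n\to-\infty$, which is the regime of [1, Lemma A.4]. It is summable as soon as

$$
\limsup_{n\to\infty}\frac{\gamma_n}{\sqrt n\,\ln n}<-b,
$$

so this weaker condition already gives almost sure convergence.

When the source is a centre, the choice $t=\frac12$ in (4) gives consistency directly. The next result contains [1, Theorem III.4], which assumes in addition that $p>\frac12$ and that the locations are bounded. The square-root computation is the classical one of [5].

**Theorem III.2 (Posterior Consistency).** *Let $\mathbf s=\mathbf c_j$. Suppose that for each $i\ne j$ there is a $p>0$ with*

$$
\liminf_{n\to\infty}\frac1{n^p}\sum_{k=1}^n\big(\ell(\mathbf s,\boldsymbol\xi_k)-\ell(\mathbf c_i,\boldsymbol\xi_k)\big)^2>0. \tag{7}
$$

*Then $\hat p_n(j)\to1$ almost surely.*

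*Proof.* Fix $i\ne j$, and put $x_k=\ell(\mathbf c_i,\boldsymbol\xi_k)$ and $z_k=\ell(\mathbf s,\boldsymbol\xi_k)$. Since $|x_k-z_k|\le2|\sqrt{x_k}-\sqrt{z_k}|$,

$$
\begin{aligned}
\mathbb E\big[Z_k^{1/2}\big]&=\sqrt{x_kz_k}+\sqrt{(1-x_k)(1-z_k)}\\
&=1-\tfrac12\big(\sqrt{x_k}-\sqrt{z_k}\big)^2-\tfrac12\big(\sqrt{1-x_k}-\sqrt{1-z_k}\big)^2\\
&\le 1-\tfrac18(x_k-z_k)^2 .
\end{aligned}
$$

Inequality (4) and independence give

$$
\hat p_0(j)\,\mathbb E[\hat p_n(i)]\le\exp\Big(-\tfrac18\sum_{k=1}^n(x_k-z_k)^2\Big),
$$

which is summable by (7). As before, $\hat p_n(i)\to0$ almost surely. This holds for each of the finitely many $i\ne j$, and the posterior sums to one. ∎

### C. Posterior convergence under periodic location sequences

For an arbitrary source and periodic locations, only minimisers of the KL divergence can retain mass. This is [1, Theorem III.6], and we deduce it in the same way.

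**Theorem III.3.** *Suppose $\boldsymbol\xi_{k+T}=\boldsymbol\xi_k$ for all $k$, where $T\in\mathbb N$. If $i$ does not minimise $\mathcal K_T(\mathbf c_i)$ over $\mathbb N_M$, then $\hat p_n(i)\to0$ almost surely.*

*Proof.* Let $j$ be a minimiser, so that $\gamma_T<0$. The locations are bounded, and $(\mu_k)$ has period $T$. Hence $\gamma_n/n\to\gamma_T/T<0$, and Theorem III.1 applies with $p=1$. ∎

## IV. Inexact probability of detection and feedback

The proof of Theorem III.1 never uses the form of the true distribution, and it uses independence only to multiply the bounds (5). Both assumptions can therefore be removed.

Suppose the estimator uses an arbitrary continuous function $\hat\ell:\mathbb R^q\times\mathbb R^q\to(0,1)$ in place of $\ell$, and define $\hat p_n$, $Z_k$ and $L_n$ accordingly. Let each $\boldsymbol\xi_k$ be a function of $d_1,\dots,d_{k-1}$, with values in a fixed compact set. The readings may have any joint distribution. Continuity again provides a constant $b\ge1$ with $|\ln Z_k|\le b$. Define the random variables

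$$
\hat\mu_k:=\mathbb E[\ln Z_k\mid d_1,\dots,d_{k-1}],\qquad \hat\gamma_n:=\sum_{k=1}^n\hat\mu_k .
$$

**Proposition IV.1.** *For every pair $(i,j)$, almost surely,*

$$
\hat p_n(i)=o\left(n^2\exp\frac{\hat\gamma_n}{b\sqrt n}\right). \tag{8}
$$

*In particular, $\hat p_n(i)\to0$ almost surely on the event that $\limsup_n\hat\gamma_n/n^p<0$ for some $p>\frac12$.*

*Proof.* Fix $n$ and take $t=1/(b\sqrt n)$. The calculation (5), with conditional expectations, gives

$$
\mathbb E\big[Z_k^{\,t}e^{-t\hat\mu_k}\mid d_1,\dots,d_{k-1}\big]\le e^{1/n}.
$$

Applying this for $k=n,n-1,\dots,1$ yields $\mathbb E[L_n^{\,t}e^{-t\hat\gamma_n}]\le e$. Inequality (4) still holds for every realisation, so

$$
\mathbb E\left[\sum_{n=1}^\infty\frac{\hat p_n(i)}{n^2}\exp\left(-\frac{\hat\gamma_n}{b\sqrt n}\right)\right]\le\frac{e}{\hat p_0(j)}\sum_{n=1}^\infty\frac1{n^2}<\infty .
$$

The terms of the series on the left therefore tend to zero almost surely, which is (8). On the stated event, $n^2\exp(\hat\gamma_n/(b\sqrt n))\to0$. ∎

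*Remark IV.1.* For given locations and independent readings, $\hat\gamma_n$ is deterministic, and we recover the extension to inexact models noted in [1, Remark V.1].

## V. Example

The following example explains the choice of exponent. None of the preceding proofs depends on it.

Take $S=[-1,1]^2$ and $\mathbf s=(0,0)$, with two centres $\mathbf c_1=(-1,0)$ and $\mathbf c_2=(1,0)$ and a uniform prior. Fix $p\in[\frac12,1)$ and let $\boldsymbol\xi_k=(k^{p-1},0)$. Set

$$
\ell(\mathbf x,\boldsymbol\xi)=\frac12+\frac u6+\frac{(1-u^2)v}4,
$$

where $u$ and $v$ are the first coordinates of $\mathbf x$ and $\boldsymbol\xi$, clipped to $[-1,1]$. This function is continuous, with values in $[\frac1{12},\frac{11}{12}]$. At $\boldsymbol\xi_k$, the detection probabilities for $\mathbf c_1$, $\mathbf c_2$ and $\mathbf s$ are $\frac13$, $\frac23$ and $\frac12+\frac14k^{p-1}$. For $(i,j)=(1,2)$ we obtain

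$$
Z_k=2^{1-2d_k},\qquad \mu_k=-\frac{\ln2}{2}\,k^{p-1},\qquad \frac{\gamma_n}{n^p}\to-\frac{\ln2}{2p}.
$$

### A. Effect of a fixed exponent

For $p>\frac12$, Theorem III.1 gives $\hat p_n(1)\to0$ almost surely. However, for every fixed $t>0$,

$$
\mathbb E[Z_k^{\,t}]\to\tfrac12\big(2^t+2^{-t}\big)>1,
$$

so $\mathbb E[L_n^{\,t}]\to\infty$. The theorem therefore cannot be proved by showing that a fixed positive moment of the likelihood ratio decays.

### B. The boundary case

For $p=\frac12$, we have $\gamma_n\sim-\sqrt n\ln2$ and $\operatorname{Var}(\ln L_n)\sim n(\ln2)^2$. By Lindeberg's central limit theorem, a sum of independent, uniformly bounded variables whose variance diverges is asymptotically standard normal after standardisation. Hence

$$
\Pr\big(\hat p_n(1)\ge\tfrac12\big)=\Pr(\ln L_n\ge0)\to\Pr\big(\mathcal N(0,1)\ge1\big)>0 .
$$

Condition (3) with $p=\frac12$ thus does not give even convergence in probability, and the scale $\sqrt n$ in (6) cannot be replaced by one of smaller order.

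## VI. Conclusion

The main convergence theorem of [1] is proved here from a single bound on the expected posterior, obtained by raising the likelihood ratio to a power of order $1/\sqrt n$. The same pointwise inequality gives consistency under weaker hypotheses, and accommodates inexact sensor models and feedback. The results of [1] on optimal sensor geometry are independent of this theorem and have not been revisited. A natural next step is to find control laws that guarantee the divergence condition in Proposition IV.1.
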